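# Observer Complexity Is a Green Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Observation Spectral Filtering predicts a dynamical system at a cost governed by $Q_\star$, the least eigenvector condition number of a Luenberger observer whose poles are nonnegative or strongly stable. This number is defined by a nonconvex program. We give its value in closed form for normal systems with any number of outputs, up to a factor polynomial in the dimension and an explicit correction for eigenvalues very close to $1$. For one output, ground the allowed pole region and put a unit charge at each eigenvalue outside it. Then $\log Q_\star$ is the largest potential felt by a charge, after adding an explicit sensor term. If the observer may have more states than the plant, our bounds are independent of the hidden dimension. The same potential at infinity determines, up to an absolute constant factor, the least weight of a filter that predicts the output. This weight can be bounded when $Q_\star$ is exponentially large, and it replaces $Q_\star$ in the noiseless learning guarantee.

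## 1 Introduction

Consider the task of forecasting the next output of an unknown linear dynamical system

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t. \tag{1.1}$$

Two convex methods do this without identifying the system. Regression handles strongly stable modes, and spectral filtering (Hazan et al., 2017) handles real ones. Dogariu, Brahmbhatt and Hazan (2025), cited below as DBH, apply both methods to past observations. Their algorithm competes with every Luenberger observer whose poles lie in

$$\Sigma=[0,1-\rho]\cup\{1\}\cup\mathbb D_{1-\gamma},$$

where $\mathbb D_r$ is the closed disk of radius $r$. Their guarantees are stated in terms of the *Luenberger program*

$$Q_\star=\inf_{L\text{ real}}\{\kappa_{\rm diag}(A-LC):\ \sigma(A-LC)\subset\Sigma\}. \tag{1.2}$$

Here $\kappa_{\rm diag}$ is the least condition number of a diagonalizing matrix. DBH estimate $\log Q_\star$ from above by $\widetilde O(N)$, where $N$ counts the *undesirable* eigenvalues, those outside $\Sigma$, assumed well separated and well observed.

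**What does $Q_\star$ measure?** A count cannot be the answer, since an eigenvalue just outside $\Sigma$ should cost almost nothing. We show that the answer is an electrostatic potential.

**Our contributions.**

1. **A formula.** Theorem 4.1 gives upper and lower bounds in terms of the same explicit numbers. It allows clustered or repeated eigenvalues and arbitrary sensors.
2. **A convex relaxation.** Allowing the observer extra states makes (1.2) convex. Theorem 4.2 rounds the relaxation to a real gain $L$ with polynomial loss, for every observable system.
3. **A smaller complexity for prediction.** Theorem 4.7 identifies the cost of predicting a scalar output. Corollary 4.8 turns it into a loss bound with no separation or sensor conditioning assumption.

## 2 Related Work

### 2.1 Conditioning of Pole Placement

**Robust pole placement.** Kautsky et al. (1985) and Tits and Yang (1996) optimize eigenvectors for prescribed poles. The closest earlier work lets the poles vary in a region, for one input. Mehrmann and Xu (1998) obtain formulas and bounds under additional assumptions. Calvetti et al. (1999) use a continuous approximation problem to select poles that improve an associated Cauchy matrix. We know of no earlier two-sided estimate of the optimum for arbitrary spectra and sensors.

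**Potential theory.** Beckermann (2000) determines the best conditioning of scaled Vandermonde matrices with real nodes, which covers the real-pole case of Example 4.6. Beckermann and Townsend (2017) bound the singular values of matrices with displacement structure by Zolotarev numbers. Olshevsky (2015) bounds control energy from below using capacity.

**Interpolation.** When the allowed region is a disk, the exponential of our potential is the reciprocal of the separation product of Carleson (1958). Jacob et al. (2007) connect vector-valued interpolation to controllability of diagonal systems.

### 2.2 Learning Asymmetric Systems

Galanti et al. (2026) carry a variant of $Q_\star$ into a distillation guarantee. Ran-Milo et al. (2026) obtain loss $\widetilde O(k^2)$ for systems with $k$ hard modes, which may be unstable or defective. Marsden and Hazan (2026) obtain polylogarithmic loss under a restriction on the arguments of the eigenvalues. Our loss bound charges each eigenvalue according to its position.

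## 3 Setting

**Assumption 3.1.** The matrix $A\in\mathbb R^{n\times n}$ is normal with $\|A\|\le1$, the matrix $C\in\mathbb R^{p\times n}$ has rank $p$, and $(A,C)$ is observable.

This is the class of pairs in Assumption A.1 of DBH, with redundant outputs removed. Fix $0<\gamma\le1$ and $0\le\rho\le\min(\gamma,1/2)$.

Spectral filtering does not pay for the dimension of its comparator, so it is natural to allow observers of any size. We use the Sylvester-equation form of Luenberger (1964).

**Definition 3.2 (Improper observer).** An *improper observer* is an injective complex matrix $V$, with $n$ columns and any number of rows, such that

$$VA=DV+GC$$

for some matrix $G$ and some diagonal $D$ with diagonal entries in $\Sigma$. Let $\overline Q$ be the infimum of $\kappa(V)=\sigma_{\max}(V)/\sigma_{\min}(V)$ over these observers.

The recursion $\tilde x_{t+1}=D\tilde x_t+VBu_t+Gy_t$, started at $Vx_0$, then reproduces $Vx_t$.

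### 3.1 Notation

Let $e_1,\dots,e_n$ be an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_k$, and put $c_k=Ce_k$. Let $S=\{k:\lambda_k\notin\Sigma\}$ and $N=|S|$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

Write $r=1-\gamma$, $b=1-\rho$ and $K=\mathbb D_r\cup[0,b]$, so that $\Sigma=K\cup\{1\}$. Let $\Omega$ be the complement of $K$ in the Riemann sphere. The map $z+r^2/z$ sends $\Omega$ onto the complement of an interval. Hence the conformal map $\Phi:\Omega\to\{|\zeta|>1\}$ is given by

$$\frac{(\Phi(z)+1)^2}{\Phi(z)}=\frac{(z+r)^2}{\tau z},\qquad \tau=\frac{(b+r)^2}{4b}\in[\tfrac18,1]. \tag{3.1}$$

At infinity $\Phi(z)\sim z/\tau$, so $\tau$ is the capacity of $K$. The Green function of $\Omega$ is

$$g(z,\lambda)=\log\left|\frac{\overline{\Phi(\lambda)}\Phi(z)-1}{\Phi(z)-\Phi(\lambda)}\right|,\qquad g(z,\infty)=\log|\Phi(z)|,$$

extended by zero when either argument lies in $K$. We write $\omega_\lambda$ for harmonic measure on $\partial K$ seen from $\lambda$. For standard potential theory see Ransford (1995).

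## 4 Main Results

For $j\in S$ let $d_j=\operatorname{dist}(\lambda_j,K)$, and define the local sensor Gramian

$$W_j=\sum_{k=1}^n\frac{d_j^2}{d_j^2+|\lambda_k-\lambda_j|^2}\,c_kc_k^*.$$

With $a_k=1/\Phi(\lambda_k)$, define an $N\times N$ Pick matrix and a number $\Gamma_j\ge1$ by

$$\Lambda^{(j)}_{kl}=\frac{\sqrt{(1-|a_k|^2)(1-|a_l|^2)}}{1-\bar a_ka_l}\;c_k^*W_j^{-1}c_l\quad(k,l\in S),\qquad \Gamma_j^2=\big[(\Lambda^{(j)})^{-1}\big]_{jj}.$$

For one output this reduces to

$$\Gamma_j=\frac{\sqrt{W_j}}{|c_j|}\,e^{U_j},\qquad U_j=\sum_{k\in S\setminus\{j\}}g(\lambda_j,\lambda_k). \tag{4.1}$$

Thus $U_j$ is the potential at $\lambda_j$ of unit charges at the other undesirable eigenvalues, with $K$ grounded.

**Theorem 4.1 (Formula).** Under Assumption 3.1,

$$\frac1{66\sqrt p}\,\max_{j\in S}e^{-2g(\lambda_j,1)}\,\Gamma_j\ \le\ \overline Q\ \lesssim\ \Big(1+p\sum_{j\in S}\Gamma_j^2\Big)^{1/2}.$$

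**Theorem 4.2 (Rounding).** For every real observable pair $(A,C)$, normal or not,

$$\overline Q\le Q_\star\le256\,n^{11/2}\,\overline Q.$$

If $\Sigma=[0,1]$, then $Q_\star=\overline Q$.

The factor $e^{-2g(\lambda_j,1)}$ accounts for the isolated allowed pole at $1$. It equals one when $\rho=0$, and in general $e^{g(\lambda_j,1)}\le4+8\rho/|\lambda_j-1|$ (Appendix D). The two theorems therefore give the following.

**Corollary 4.3.** Under Assumption 3.1, suppose that $n\ge2$, $S\neq\emptyset$, and $|\lambda_j-1|\ge\rho/n$ for all $j\in S$. Then, with an absolute implied constant,

$$\log Q_\star=\max_{j\in S}\log\Gamma_j+O(\log n).$$

*Remark 4.4.* If $A=HA_0H^{-1}$ with $H$ real and $A_0$ normal, then $Q_\star(A,C)$ is within a factor $\kappa(H)$ of $Q_\star(A_0,CH)$. The formula extends to diagonalizable systems with this loss.

*Remark 4.5.* The Gramian $W_j$ must include the desirable modes. For eigenvalues $0,i,-i$ with sensor weights $1,\varepsilon,\varepsilon$, Theorem 4.1 gives $Q_\star=\Omega(1/\varepsilon)$. The bound in Lemma D.3 of DBH compares only the undesirable weights and stays bounded here, so it needs this amendment.

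**Example 4.6 (Permutation system).** Let $A$ be the cyclic shift on $\mathbb R^n$, observed in one coordinate. For fixed $\gamma$ and $\rho>0$,

$$\log Q_\star=2n\operatorname{arsinh}\frac{\gamma\sqrt{1-\rho}}{2-\gamma-\rho}+O(\log n).$$

Example D.5 of DBH asserts $Q_\star=\Omega(2^n)$. The growth is indeed exponential, but its base is at most $1/(1-\gamma)$, which is below $2$ when $\gamma<1/2$.

We turn to prediction, with $p=1$. The filter $\sum_{s\ge0}(\sum_iw_iz_i^s)\,y_{t-1-s}$ removes the mode $\lambda^t$ from its prediction error exactly when $\sum_iw_i/(\lambda-z_i)=1$. Define

$$M_\star=\inf\Big\{\sum_i|w_i|:\ w_i\in\mathbb C,\ z_i\in\Sigma,\ \sum_i\frac{w_i}{\lambda_j-z_i}=1\ \text{ for all }j\in S\Big\},\qquad U_\infty=\sum_{j\in S}g(\lambda_j,\infty).$$

**Theorem 4.7 (Prediction).** Under Assumption 3.1 with $p=1$,

$$1+M_\star\asymp e^{U_\infty}\qquad\text{and}\qquad M_\star\le2\overline Q.$$

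In particular, $U_\infty\le\log Q_\star+O(1)$.

**Corollary 4.8 (Learning).** Take $\rho=0$ and $T\ge10$. Let (1.1) satisfy Assumption 3.1, with scalar inputs and outputs bounded by $1$, $x_0=0$, and $\|B\|\|C\|\le T$. Let $\ell\ge U_\infty+\log T$. Run Observation Spectral Filtering with $m=\Theta(\ell/\gamma)$ lags, $h=\Theta(\ell\log T)$ filters, and the Vovk–Azoury–Warmuth (VAW) forecaster with regularization $e^{-\Theta(\ell)}$. Then

$$\sum_{t=1}^T(\hat y_t-y_t)^2\lesssim\ell^2\Big(\frac1\gamma+\log T\Big).$$

For example, suppose at most $k\ge1$ eigenvalues lie outside $[0,1]\cup\mathbb D_{1/2}$, and take $\gamma=\min(1/2,(\log T)/k)$. Each contributes at most $\log(1/r)\le2\gamma$ to $U_\infty$. The loss is then $O(k\log T+\log^3T)$. On this class, that improves the cubic dependence of DBH and the quadratic dependence of Ran-Milo et al.

**Example 4.9 (Almost real modes).** Fix $\rho<\gamma$ and a closed interval $I\subset(r,b)$. Let $p=1$, let all $|c_k|$ be equal, and let the eigenvalues be $t_k\pm i\eta$, with distinct $t_k\in I$ and $\eta$ small.

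- If the $t_k$ are evenly spaced across $I$ and $\eta\ge1/n$, then $\log Q_\star=\Theta(n\eta)+O(\log n)$.
- If $\eta=1/n$ and the $t_k$ lie in an interval of length $\eta$, then $Q_\star\ge e^{\Omega(n)}$ while $M_\star=O(1)$.

## 5 Proof Overview

The formula for $Q_\star$ is proved in three steps. The details are in the appendices.

1. **Lower bound.** We construct a large state whose frequency response is small on $\Sigma$. It comes from inverting a Blaschke–Potapov product (Potapov, 1955) and making the result rational with the Faber transform. That use of the transform follows Ganelius, as developed by Rubin et al. (2019). Its bound is the argument of Kövari and Pommerenke (1967).
2. **Upper bound.** The matrices $V^*V$ range over a convex cone, so it suffices to bound dual certificates. The same product transfers information from $\partial K$ to $\lambda_j$, and a weak-type inequality controls all modes at once. The pairing of duality with vector-valued estimates comes from weighted norm theory (García-Cuerva and Rubio de Francia, 1985).
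3. **Rounding.** We choose $n$ observer rows of maximal volume, as in Auerbach's lemma. A real gain requires the rows to be closed under conjugation. An exchange argument shows that this requirement costs a polynomial factor.

## 6 Discussion

**Observation and prediction.** An observer must distinguish modes, so it pays for their mutual potential $U_j$, which diverges when eigenvalues collide. A predictor only has to cancel modes, and it pays $U_\infty$, a sum of bounded individual costs. Example 4.9 shows that analyzing prediction through observers can lose an exponential factor.

**Nonlinear systems.** DBH linearize a nonlinear map by discretizing it. When the discretized map is a bijection, the observable part of the linearization is orthogonal and our results apply. With one output, every observed eigenvalue other than $1$ adds at least $\rho$ to $U_\infty$. For $\rho>0$, the value $Q_\star$ can therefore stay bounded along such discretizations only if the number of observed frequencies does.

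## 7 Conclusions and Future Work

One potential determines both the best conditioning of an observer and the least weight of a predicting filter. We have not optimized the exponent in Theorem 4.2, and we do not know whether normal systems need any dimension factor there. The formula is uninformative for highly non-normal matrices, which general discretizations can produce. Extending Corollary 4.8 to noise and several outputs is also left open.

## Appendix A. Analysis

This appendix proves Theorem 4.1. Replacing $C$ by the complex matrix $W_j^{-1/2}C$ changes neither the set of improper observers nor $\Gamma_j$. Whenever $j\in S$ is fixed, we therefore assume $W_j=I$. Write

$$\zeta_k=\Phi(\lambda_k),\qquad \theta_k=\frac{d_j^2}{d_j^2+|\lambda_k-\lambda_j|^2},\qquad \beta_\lambda(\zeta)=\frac{\zeta-\Phi(\lambda)}{\overline{\Phi(\lambda)}\,\zeta-1}.$$

The factor $\beta_\lambda$ is unimodular on the unit circle, and $|\beta_\lambda(\Phi(z))|=e^{-g(z,\lambda)}$.

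### A.1 Interpolation

**Lemma A.1.** Fix $j\in S$. There are a rational $p\times p$ matrix $\Theta$ and a unit vector $\xi$ with the following properties.

(i) $\Theta$ is analytic with $\|\Theta\|\le1$ on $1\le|\zeta|\le\infty$, and $\xi^*\Theta(\zeta_k)c_k=\delta_{jk}/\Gamma_j$ for $k\in S$.

(ii) The function $\psi=\Theta^{-1}\xi$ has norm one on the unit circle, and its poles are among the $\zeta_k$, $k\in S$. There are scalars $x_k$, with $x_j=\Gamma_j$, such that

$$\frac{\psi(\Phi(z))}{z-\lambda_j}-\sum_{k\in S}\frac{x_kc_k}{z-\lambda_k}\quad\text{is analytic in }\Omega.$$

*Proof.* Number $S$ as $1,\dots,N$ with $j=N$. Set $\Theta_0=I$ and

$$\Theta_k=(I-\Pi_k+\beta_{\lambda_k}\Pi_k)\,\Theta_{k-1},$$

where $\Pi_k$ is the orthogonal projection onto the line through $\Theta_{k-1}(\zeta_k)c_k$. We check inductively that this vector is nonzero.

After $k$ steps, $\det\Theta_k=\prod_{i\le k}\beta_{\lambda_i}$ and $\Theta_k(\zeta_i)c_i=0$ for $i\le k$. Suppose that exactly $\nu$ of $\zeta_1,\dots,\zeta_k$ equal a given point $\zeta_0$ with $|\zeta_0|>1$. The corresponding $c_i$ are independent by observability. Take them as the first columns of an invertible matrix $E$. Near $\zeta_0$,

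$$\Theta_k(\zeta)E=\widetilde\Theta(\zeta)\operatorname{diag}\big((\zeta-\zeta_0)I_\nu,\ I_{p-\nu}\big)$$

with $\widetilde\Theta$ analytic. Comparing determinants shows that $\widetilde\Theta(\zeta_0)$ is invertible. So $\ker\Theta_k(\zeta_0)$ is exactly the span of these $c_i$. Moreover, $\Theta_k^{-1}$ has at most a simple pole at $\zeta_0$, and its residue has range in that span. By observability again, $\Theta_k(\zeta_{k+1})c_{k+1}\ne0$, which completes the induction.

Put $\Theta=\Theta_{N-1}$, $\delta=\|\Theta(\zeta_j)c_j\|$ and $\xi=\Theta(\zeta_j)c_j/\delta$. Each factor of $\Theta$ is unitary on the circle and contractive outside it. This gives (i) with $\delta$ in place of $1/\Gamma_j$.

Since $\psi=\beta_{\lambda_j}\Theta_N^{-1}\xi$, the description of the poles gives scalars $x_k$ as in (ii), with $\psi(\zeta_j)=\sum_{k:\lambda_k=\lambda_j}x_kc_k$. Applying $\Theta(\zeta_j)$ gives $\xi=x_j\delta\xi$, so $x_j=1/\delta$.

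It remains to identify $\delta$. On the Hardy space $H^2$ of row-valued functions outside the unit disk, consider the functionals

$$f\mapsto\sqrt{1-|a_k|^2}\,f(\zeta_k)c_k,\qquad k\in S.$$

They are linearly independent and have Gram matrix $\Lambda^{(j)}$. The least norm of a function on which they take the values $\delta_{jk}$ is therefore $\Gamma_j$. The functions annihilated by all those with $k\ne j$ are exactly $f=f_1\Theta$ with $f_1\in H^2$, and $\|f\|=\|f_1\|$. So the least norm is also $1/\delta$. ∎

For $p=1$ we have $\Theta=\prod_{k\ne j}\beta_{\lambda_k}$, which proves (4.1).

### A.2 Lower Bound

**Lemma A.2.** Let $\psi$ be a $\mathbb C^p$-valued rational function with no pole in $\mathbb D_1\cup\{\infty\}$ and with $\|\psi\|\le1$ on the unit circle. Let $F$ be $\psi(\infty)$ plus the principal parts of $\psi\circ\Phi$ in $\Omega$. Then $\|F\|\le7$ on $K$ and $\|F-\psi\circ\Phi\|\le8$ on $\Omega$.

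*Proof.* Fix $z\in K$, put $\Psi=\Phi^{-1}$, and let $H(\zeta)=\zeta\Psi'(\zeta)/(\Psi(\zeta)-z)$. This function is analytic for $|\zeta|>1$, with $H(\infty)=1$. Take $s>1$ close to $1$. Cauchy's formula on the curve $\{|\Phi|=s\}$ and a comparison of Fourier series give, respectively,

$$F(z)=\frac1{2\pi}\int_0^{2\pi}(\psi H)(se^{it})\,dt,\qquad \psi(0)=\frac1{2\pi}\int_0^{2\pi}(\psi\overline H)(se^{it})\,dt.$$

Since $\operatorname{Re}H(se^{it})=\partial_t\arg(\Psi(se^{it})-z)$, adding these yields

$$F(z)+\psi(0)=\frac1\pi\int\psi(se^{it})\,d\arg(\Psi(se^{it})-z).$$

The total variation of the argument is the integral, over directions in $[0,\pi)$, of the number of points where the line through $z$ meets the curve.

The map $w\mapsto w+r^2/w$ sends the curve to an ellipse $\{q=0\}$, with $q$ a real quadratic. So the curve lies in the zero set of $|w|^4q(w+r^2/w)$. This is a real polynomial of degree six that is unbounded on every line. Each line therefore meets the curve at most six times, and the variation is at most $6\pi$.

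Letting $s\downarrow1$ gives $\|F(z)\|\le7$. The second bound follows from the maximum principle. ∎

*Proof of the lower bound in Theorem 4.1.* Fix $j\in S$ and take $\psi$ from Lemma A.1. If $\rho>0$, let $\beta=\beta_1$ be the factor vanishing at $\Phi(1)$, and let $a$ be its pole, which lies in the open unit disk. If $\rho=0$, let $\beta=1$ and $a=0$.

Apply Lemma A.2 to $\beta(\psi-\psi(a))$, which has norm at most $2$ on the circle. We obtain a rational $F_0$ such that $F_0-(\beta\psi)\circ\Phi$ is analytic and bounded by $17$ in $\Omega$. Also $\|F_0\|\le16$ on $\Sigma$, where at the isolated point $1$ we use $\beta(\Phi(1))=0$.

Subtract a constant from $F_0$ so that its difference from $(\beta\psi)\circ\Phi$ vanishes at $\lambda_j$, and call the result $F$. Then $\|F\|\le33$ on $\Sigma$. Comparing principal parts,

$$\frac{F(z)}{z-\lambda_j}=\sum_{k\in S}\frac{\beta(\zeta_k)x_kc_k}{z-\lambda_k}.$$

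Let $x=\sum_{k\in S}\beta(\zeta_k)x_ke_k$, so that $\|x\|\ge e^{-g(\lambda_j,1)}\Gamma_j$.

Now let $V$ be any improper observer. Let $z_i$ be the diagonal entries of $D$ and $G_i$ the rows of $G$. For $k\in S$ we have $Ve_k=(\lambda_k-D)^{-1}Gc_k$. Hence $(Vx)_i=G_iF(z_i)/(\lambda_j-z_i)$, and

$$\|Vx\|\le33\,\|(\lambda_j-D)^{-1}G\|_F\le33\sqrt p\,\|(\lambda_j-D)^{-1}G\|. \tag{A.1}$$

For a unit vector $v\in\mathbb C^p$ put $y=\sum_{k=1}^n\theta_k(c_k^*v)e_k$. Because $W_j=I$,

$$Cy=v,\qquad \|y\|^2+d_j^{-2}\|(A-\lambda_j)y\|^2=1.$$

The observer equation gives

$$(\lambda_j-D)^{-1}Gv=Vy+(\lambda_j-D)^{-1}V(A-\lambda_j)y.$$

The right side has norm at most $\|V\|\,(1+d_j/\operatorname{dist}(\lambda_j,\Sigma))$. The open disk of radius $d_j$ about $\lambda_j$ lies in $\Omega$, so monotonicity of Green functions gives $d_j/\operatorname{dist}(\lambda_j,\Sigma)\le e^{g(\lambda_j,1)}$.

By (A.1), $\|Vx\|\le66\sqrt p\,e^{g(\lambda_j,1)}\|V\|$. Since $\kappa(V)\ge\|V\|\|x\|/\|Vx\|$, the bound follows. ∎

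### A.3 Upper Bound

Call $(v,z)$ *admissible* if $v$ is a unit row vector, $z\in\Sigma$, and $v(A-z)$ lies in the complex row space of $C$. Let $\mathcal V$ be the compact set of rows occurring in admissible pairs. Improper observers are exactly the injective matrices whose rows are multiples of elements of $\mathcal V$.

**Lemma A.3.** Let $Q\ge1$. Suppose that $\|X\|_F\le Q\|Y\|_F$ for all $X,Y\in\mathbb C^{n\times n}$ satisfying $\|vX\|\le\|vY\|$ for every $v\in\mathcal V$. Then $\overline Q\le Q$.

*Proof.* The convex cone generated by $\{v^*v:v\in\mathcal V\}$ is closed, since its generators form a compact set of trace one. If it meets $\{P:I\preceq P\preceq Q^2I\}$, a common element equals $V^*V$ for an observer with $\kappa(V)\le Q$.

Otherwise there is a Hermitian $Z=Z_+-Z_-$ such that $\operatorname{tr}(ZP)$ is nonpositive on the cone and positive on that set. Choose $P$ to be the identity on the range of $Z_+$ and $Q^2$ times the identity on its orthogonal complement. Then $\operatorname{tr}Z_+>Q^2\operatorname{tr}Z_-$, and $X=Z_+^{1/2}$, $Y=Z_-^{1/2}$ contradict the hypothesis. ∎

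We use Kolmogorov's inequality for Hilbert-space-valued functions (see García-Cuerva and Rubio de Francia, 1985). On a line or circle, either boundary value of the Cauchy transform of $f\in L^1$ exceeds $t$ in norm on a set of length $\lesssim\|f\|_1/t$.

**Lemma A.4.** Let $\alpha_k$ be finitely many vectors in a Hilbert space, and let $z_k\in\mathbb C$.

(i) Let $K'\subset\mathbb D_1$ be a Möbius image of $K$ with diameter at least $1/5$, and let $\omega$ be its harmonic measure at infinity. If $\sum\|\alpha_k\|\le1$, then

$$\int\log\Big(1+\Big\|\sum_k\frac{\alpha_k}{z-z_k}\Big\|\Big)\,d\omega(z)\lesssim1.$$

(ii) If $\lambda\in\mathbb D_1\setminus K$ and $d=\operatorname{dist}(\lambda,K)$, then

$$\exp\int\log\Big\|\sum_k\alpha_k\frac{z-\lambda}{z-z_k}\Big\|\,d\omega_\lambda(z)\lesssim\sum_k\|\alpha_k\|\min\Big(1,\frac d{|z_k-\lambda|}\Big).$$

*Proof.* (i) Let $f(z)=\sum\alpha_k/(z-z_k)$, and fix a line or circle. Suppose $z_k$ is off this curve. On the side not containing $z_k$, the function $1/(z-z_k)$ is the Cauchy transform of the harmonic measure of the curve seen from $z_k$, which is a probability density. Grouping the poles by side, Kolmogorov's inequality shows that $\{\|f\|>t\}$ has length $\lesssim1/t$ on the curve. Poles on the curve are handled by a limit and Fatou's lemma.

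The boundary $\partial K'$ lies in two such curves and has length at most $4\pi$. Therefore $\int_{\partial K'}(1+\|f\|)^{1/2}\,|dz|\lesssim1$.

Let $\Psi$ map the exterior of the unit disk conformally onto the exterior of $K'$, fixing infinity. The boundary consists of finitely many circular arcs or segments, each traversed at most twice, so $\Psi'\in H^1$. The mean of $\log|\Psi'|$ on the unit circle is thus at least $\log\operatorname{cap}K'$. By Jensen's inequality,

$$\begin{aligned}\frac12\int\log(1+\|f\|)\,d\omega+\log\operatorname{cap}K'&\le\int_0^{2\pi}\log\Big((1+\|f\circ\Psi\|)^{1/2}|\Psi'|\Big)\frac{dt}{2\pi}\\&\le\log\Big(\frac1\pi\int_{\partial K'}(1+\|f\|)^{1/2}|dz|\Big).\end{aligned}$$

Finally, $\operatorname{cap}K'\ge\operatorname{diam}(K')/4\ge1/20$.

(ii) The map $z'=d/(z-\lambda)$ sends $K$ into $\mathbb D_1$ and sends $\omega_\lambda$ to harmonic measure at infinity. Since $d\le1$ and $K$ is connected with diameter at least $1/2$, some point of $K$ is at distance $d/4$ from a point of $K$ nearest to $\lambda$. The images of these two points are at least $1/5$ apart.

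In the new variable, $(z-\lambda)/(z-z_k)=z_k'/(z_k'-z')$. This has modulus at most $2$ when $2\le|z'_k|\le\infty$. Apply (i), after rescaling, to the remaining terms, with vectors $\alpha_kz_k'$. ∎

*Proof of the upper bound in Theorem 4.1.* Let $\|vX\|\le\|vY\|$ on $\mathcal V$, and write $X_k=e_k^*X$. Split $X=X^{\rm in}+X^{\rm out}$, where $X^{\rm out}=\sum_{k\in S}e_kX_k$. For $k\notin S$ we have $e_k^*\in\mathcal V$, so $\|X^{\rm in}\|_F\le\|Y\|_F$. The block matrix $Z=[\,Y\ \ X^{\rm in}\,]$ thus has $\|Z\|_F\le\sqrt2\,\|Y\|_F$.

Fix $j\in S$ and put $R(z)=C(z-A)^{-1}$. For $z\in K\setminus\sigma(A)$, every combination of the rows of $R(z)$ is a multiple of an element of $\mathcal V$. Hence

$$\|R(z)X^{\rm out}\|\le\|R(z)Y\|+\|R(z)X^{\rm in}\|\le\sqrt2\,\|R(z)Z\|_F.$$

By Lemma A.1(i), the function

$$f(z)=(z-\lambda_j)\,\xi^*\Theta(\Phi(z))\,R(z)X^{\rm out}$$

is bounded and analytic in $\Omega$, with $f(\lambda_j)=X_j/\Gamma_j$. Subharmonicity of $\log\|f\|$, Lemma A.4(ii) and Cauchy–Schwarz give

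$$\begin{aligned}\frac{\|X_j\|}{\Gamma_j}&\le\sqrt2\exp\int\log\|(z-\lambda_j)R(z)Z\|_F\,d\omega_{\lambda_j}(z)\\&\lesssim\sum_{k=1}^n\sqrt{\theta_k}\,\|c_k\|\,\|e_k^*Z\|\ \le\ \sqrt{\operatorname{tr}W_j}\,\|Z\|_F\ \le\ \sqrt{2p}\,\|Y\|_F.\end{aligned}$$

Summing squares gives $\|X\|_F^2\lesssim(1+p\sum_j\Gamma_j^2)\|Y\|_F^2$. Lemma A.3 completes the proof. ∎

## Appendix B. Proof of Theorem 4.2

If $A-LC=V^{-1}DV$, then $VA=DV+(VL)C$. Hence $\overline Q\le Q_\star$.

For the converse, call a list of $n$ admissible pairs $(v_i,z_i)$ a *configuration*. Its *volume* is $|\det V|$, where $V$ has rows $v_i$. If the volume is positive, then

$$\widetilde A=V^{-1}\operatorname{diag}(z_i)V=A-LC$$

for a complex $L$. Replacing entry $i$ by an admissible pair with row $\sum_l\alpha_lv_l$ multiplies the volume by $|\alpha_i|$.

The *defect* is the least number of entries to delete so that the rest split into real entries and conjugate couples $(v,z),(\bar v,\bar z)$. Let $\Delta_k$ be the largest volume with defect at most $k$. It is attained by compactness. Placing $n$ distinct poles in $[0,b]$ shows that $\Delta_0>0$.

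**Lemma B.1.** $\Delta_k\le16n^2\Delta_{k-1}$ for $k=1,2$.

*Proof.* Take a maximizer for $\Delta_k$. We may assume its defect is $k$, with entries $1,\dots,k$ deleted. Write $\bar v_1=\sum_i\alpha_iv_i$. Replacing any entry by the admissible pair $(\bar v_1,\bar z_1)$ does not raise the defect. So $|\alpha_i|\le1$ for all $i$.

The span of the undeleted rows is closed under conjugation. Conjugate twice modulo this span. For $k=1$ this gives $|\alpha_1|=1$. For $k=2$ it gives

$$1=|\alpha_1|^2+\bar\alpha_2\alpha_1',$$

where $\alpha'_1$ is the coefficient of $v_1$ in $\bar v_2$, and $|\alpha_1'|\le1$ by symmetry. If $k=2$ and $|\alpha_2|\ge1/2$, replacing entry $2$ by $(\bar v_1,\bar z_1)$ gives $\Delta_0\ge\Delta_2/2$, and we are done. In all remaining cases $|\alpha_1|\ge1/2$.

We now find a real $s\in\Sigma$ and a row $v'$ such that

- $v'(A-s)$ lies in the row space of $C$;
- $\|v'\|\le4n^2$;
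- the coefficient of $v_1$ in $v'$ has modulus at least $1/2$.

If $z_1$ is real, take $s=z_1$ and $v'=\bar v_1$. Otherwise $z_1\in\mathbb D_r$. With $\eta=|\operatorname{Im}z_1|$, the segment $[-r,r]$ contains a closed interval of length $\eta$ with endpoint $\operatorname{Re}z_1$. Choose $s$ in that interval at distance at least $\eta/(2n)$ from every $z_i$, and set

$$v'=\bar v_1(\widetilde A-\bar z_1)(\widetilde A-s)^{-1}=\sum_i\alpha_i\frac{z_i-\bar z_1}{z_i-s}\,v_i.$$

Modulo the row space of $C$, we have $v'(A-s)=\bar v_1(A-\bar z_1)=0$. Since $|s-z_1|=|s-\bar z_1|\le\sqrt2\eta$, every fraction has modulus at most $1+2\sqrt2n\le4n$, and the first has modulus at least $\sqrt2$. This proves the three properties.

The real and imaginary parts of $v'$ also have the first two properties. One of them has $v_1$-coefficient of modulus at least $1/4$. Normalize it and use it, with pole $s$, in place of entry $1$. The defect falls, and the volume is at least $\Delta_k/(16n^2)$. ∎

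Let $V$ be a maximizer for $\Delta_0$. Conjugation permutes its entries, so $\widetilde A$ is real and $L$ may be replaced by its real part.

A single replacement creates defect at most two. By Lemma B.1, every $v\in\mathcal V$ has coefficients of modulus at most $256n^4$ in the rows of $V$. For any improper observer $V'$ and any $x$,

$$\sigma_{\min}(V')\|x\|\le\|V'\|_F\max_{v\in\mathcal V}|vx|\le\sqrt n\,\|V'\|\cdot256n^{9/2}\|Vx\|.$$

Together with $\|V\|\le\sqrt n$, this gives $Q_\star\le\kappa(V)\le256n^{11/2}\kappa(V')$.

Finally, suppose $\Sigma=[0,1]$, and let $V$ be any improper observer. Put $P=\operatorname{Re}(V^*V)$ and $P'=\operatorname{Re}(V^*DV)$, with real parts taken entrywise. Then

$$PA=P'+\operatorname{Re}(V^*G)\,C,\qquad 0\preceq P'\preceq P.$$

So $P^{-1}P'=A-LC$ with $L$ real. Conjugation by $P^{1/2}$ makes this matrix symmetric with spectrum in $[0,1]$. Hence $Q_\star\le\kappa(P^{1/2})\le\kappa(V)$. ∎

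## Appendix C. Prediction

### C.1 Proof of Theorem 4.7

The $\lambda_j$ are distinct and the $c_j$ are nonzero, since $p=1$ and the pair is observable.

**Upper bound.** For $x\in\mathbb C^S$ let $f(z)=\sum_jx_j/(z-\lambda_j)$. The function $f\cdot\Phi\cdot\prod_j(\beta_{\lambda_j}\circ\Phi)$ is analytic in $\Omega$. Its modulus at infinity is $|\sum_jx_j|\,\tau^{-1}e^{-U_\infty}$. By the maximum principle and $\tau\le1$,

$$\Big|\sum_jx_j\Big|\le e^{U_\infty}\max_K|f|.$$

By separation, the all-ones vector lies in $e^{U_\infty}$ times the absolutely convex hull of the compact set $\{(1/(\lambda_j-z))_{j\in S}:z\in K\}$. So there is a feasible filter of weight at most $e^{U_\infty}$.

**Lower bound.** Take a feasible filter, with the $z_i$ distinct. The function $E(z)=1-\sum_iw_i/(z-z_i)$ is a ratio of monic polynomials of equal degree, and its numerator vanishes at every $\lambda_j$, $j\in S$. For every $a\in\mathbb C$,

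$$\int\log|z-a|\,d\omega_\infty(z)=\log\tau+g(a,\infty). \tag{C.1}$$

Hence $\int\log|E|\,d\omega_\infty\ge U_\infty-g(1,\infty)$, and (C.1) also gives $g(1,\infty)\le\log16$. Lemma A.4(i) with $K'=K$ bounds the same integral by $\log(1+\sum|w_i|)+O(1)$. Thus $e^{U_\infty}\lesssim1+M_\star$. This step is Bode's sensitivity integral on the domain $\Omega$.

**Comparison with observers.** Let $V$ be an improper observer, with pseudoinverse $V^+$. For $j\in S$,

$$c_j=CV^+Ve_j=CV^+(\lambda_j-D)^{-1}G\,c_j.$$

So the weights $w_i=(CV^+)_iG_i$ are feasible. Their total is at most

$$\|V^+\|\,\|C\|\,\|G\|=\|V^+\|\,\|VA-DV\|\le2\kappa(V).\qquad∎$$

### C.2 Proof of Corollary 4.8

Put $v_t=(u_t,y_t)$, with $v_t=0$ for $t<0$, and let $\mu_z=(z-1)(1,z,\dots,z^{T-2})$. Let $(\sigma_i,\phi_i)$ be the eigenpairs of $\int_0^1\mu_z\mu_z^\top dz$, in decreasing order. The algorithm runs VAW on the features

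$$v_{t-1},\dots,v_{t-m},\qquad \sigma_i^{1/4}\langle\phi_i,v_{t-2:t-T}\rangle\quad(i\le h),$$

with $m$ capped at $T$ and $h$ at $T-1$. We use two published facts.

- For $z\in[0,1]$, $|\langle\mu_z,\phi_i\rangle|\le(6\sigma_i)^{1/4}$, and $\sigma_i\lesssim e^{-\Omega(i/\log T)}$ (Hazan et al., 2017).
- With labels in $[-1,1]$, feature vectors in $\mathbb R^q$ of norm at most $R$, and regularization $\nu$, VAW has regret at most $\nu\|\vartheta\|^2+q\log(1+TR^2/\nu)$ against any weight vector $\vartheta$ (Azoury and Warmuth, 2001).

Call $s\mapsto\sum_iw_iz_i^s$, with $z_i\in K$, a *mixture of weight* $\sum|w_i|$. Section C.1 provides a feasible mixture $\alpha_s$ of weight at most $M=e^{U_\infty}$. Expanding (1.1),

$$y_t-\sum_{s\ge0}\alpha_sy_{t-1-s}=\sum_{s\ge0}C\pi_s(A)B\,u_{t-1-s},\qquad \pi_s(\lambda)=\lambda^s-\sum_iw_i\frac{\lambda^s-z_i^s}{\lambda-z_i}.$$

Let $\eta=1/(6MT^5)$, let $s<T$, and let $\lambda$ be an eigenvalue of $A$. If $\operatorname{dist}(\lambda,K)\ge\eta$, feasibility cancels the terms in $\lambda^s$. Then $\pi_s(\lambda)$ is a mixture of weight at most $M/\eta$.

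Otherwise, replace $\lambda$ in each term by a point of $K$ within $3\eta$ of it. Since $K$ is connected, the point used in the $i$th quotient can be chosen at distance at least $\eta$ from $z_i$. Both $\lambda^s$ and the quotients are $T^2$-Lipschitz in $\lambda$ on $\mathbb D_1$. So $\pi_s(\lambda)$ is within $6MT^2\eta$ of a mixture of weight at most $3M/\eta$.

Since $\sum_k|c_k|\,|e_k^*B|\le T$, there is a mixture $\alpha'_s$ of weight $e^{O(\ell)}$ with

$$\Big|y_t-\sum_{s\ge0}(\alpha_sy_{t-1-s}+\alpha'_su_{t-1-s})\Big|\le\frac1T\qquad(0\le t\le T).$$

Subtract the same relation at time $t-1$. Up to an error $2/T$, the increment $y_t-y_{t-1}$ is a fixed combination, of total weight $e^{O(\ell)}$, of coordinates of

$$v_{t-1}+\mu_z^\top v_{t-2:t-T},\qquad z\in K.$$

For $z\in\mathbb D_r$, truncation to $m$ lags changes such a coordinate by at most $2Te^{-\gamma(m-1)}$. For $z\in[0,1]$, projection onto the first $h$ filters changes it by $O(T^{3/2})e^{-\Omega(h/\log T)}$ and uses coefficients of size $O(1)$.

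With the stated $m$ and $h$, we obtain a weight vector of norm $e^{O(\ell)}$ with error $O(1/T)$ in every round. Its real part does at least as well. The feature vectors have norm $T^{O(1)}$, so the VAW loss is $O((m+h)\ell)$, as claimed. ∎

## Appendix D. Green Function Computations

**The isolated pole.** Let $\rho>0$ and $\lambda\in\mathbb D_1\setminus\Sigma$. The function $g$ is at most the Green function of the complement of $[0,b]$. The map $z\mapsto\sqrt{1-b/z}$ sends that complement to the right half-plane. With $s=\sqrt{1-b/\lambda}$,

$$e^{g(\lambda,1)}\le\frac{|s+\sqrt\rho|^2}{|s^2-\rho|}\le\frac{2(|\lambda-b|+\rho|\lambda|)}{b\,|\lambda-1|}\le4+\frac{8\rho}{|\lambda-1|}.$$

**Example 4.6.** Constants here depend on $\rho$ and $\gamma$. The eigenvalues are the $n$th roots of unity and the $|c_k|$ are equal, so $1\le\sqrt{W_j}/|c_j|\le\sqrt n$. The function

$$\sum_{k=1}^ng(z,\lambda_k)+\log|z^n-1|-n\log|\Phi(z)|$$

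is harmonic in $\Omega$, with boundary values in $[\log\rho,\log2]$. Also $g(z,z')+\log|z-z'|$ is bounded for $z,z'$ on the unit circle. Letting $z\to\lambda_j$ and removing the term for the eigenvalue $1$ gives

$$U_j=n\log|\Phi(\lambda_j)|+O(\log n).$$

On the unit circle, (3.1) implies

$$2\tau\big(|\Phi|+|\Phi|^{-1}\big)=|z+r|^2+|z-b|\,|z-r^2/b|.$$

The derivative of the right side with respect to $\operatorname{Re}z$ is $2r-bt-r^2/(bt)\le0$, where $t=|z-r^2/b|/|z-b|$. So $|\Phi|$ is largest at $-1$. There (3.1) gives

$$\sinh\big(\tfrac12\log|\Phi(-1)|\big)=\frac{\gamma}{2\sqrt\tau}=\frac{\gamma\sqrt{1-\rho}}{2-\gamma-\rho}.$$

Some root of unity is within $O(1/n)$ of $-1$, so Corollary 4.3 gives the stated formula. Since $K\supset\mathbb D_r$, the base $|\Phi(-1)|$ is at most $1/r$.

**Example 4.9.** Constants here also depend on $I$. The map $\Phi$ extends conformally across $I$ from above and from below, and the two images of $I$ are disjoint arcs of the unit circle. Thus $|\zeta_k|-1=\Theta(\eta)$, and $U_\infty=\Theta(n\eta)$. We use the identity

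$$g(\lambda_j,\lambda_k)=\frac12\log\Big(1+\frac{(|\zeta_j|^2-1)(|\zeta_k|^2-1)}{|\zeta_j-\zeta_k|^2}\Big).$$

The fraction is $\Theta(\eta^2/|t_j-t_k|^2)$ for eigenvalues on the same side of the real axis, and $O(\eta^2)$ for eigenvalues on opposite sides. With even spacing and $\eta\ge1/n$, summation gives $U_j=\Theta(n\eta)$.

In the clustered case, each pair on the same side contributes $\Omega(1)$. So $U_j=\Omega(n)$, while $U_\infty=O(1)$. Corollary 4.3 and Theorem 4.7 give both claims. ∎
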